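# A Sharp Threshold for the Decomposability of the Tensor Schatten-$p$ Quasi-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the Euclidean norms of CP factors amounts to penalizing a tensor Schatten-$p$ quasi-norm, and small $p$ is recommended for low-rank tensor completion (LRTC) and tensor robust principal component analysis (TRPCA). For matrices, the theory of these penalties rests on decomposability: the penalty of a sum of orthogonal pieces is the sum of their penalties. We determine exactly when tensors have this property. In every order $d\ge3$, the $p$-th power of the quasi-norm is additive on all pairs of tensors that are orthogonal in $k$ modes **if and only if $p\ge 2/k$**. Thus the squared Frobenius penalty on the factors is the sharpest one that is additive on direct sums. This locates the point between the nuclear norm and the rank at which Strassen's direct sum property breaks down. Except when $k=d=3$, we also find the exact worst case below the threshold, which rules out even weak decomposability. The same threshold decides whether LRTC and TRPCA treat unrelated blocks of data separately. Finally, we show that the penalty need not approach the rank as $p\to0$.

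## 1 Introduction

Many methods for LRTC and TRPCA fit a CP decomposition while penalizing its factors. Fan et al. (2023) unified them under the name Euclidean norm regularization (ENR). They showed that, for tensors of order $d$, penalizing the $q$-th powers of the factor norms induces the Schatten-$p$ quasi-norm with $p=q/d$. They presented this family as an arbitrarily sharp proxy for the rank and, on the basis of generalization bounds, recommended $p\le 1/d$.

For matrices, lowering $p$ preserves the basic structure of the penalty. If two matrices have orthogonal row spaces and orthogonal column spaces, their Schatten-$p$ penalties add for every $p$. This decomposability underlies the analysis of nuclear norm minimization (Recht et al., 2010), its nonconvex versions (Yue & So, 2016), and regularized estimators in general (Negahban et al., 2012). For the tensor nuclear norm, Raskutti et al. (2019) proved a weak form in order three. Guan et al. (2025) then proved full decomposability in every order, requiring orthogonality in only two modes. These results concern the convex case $p=1$.

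For the rank, additivity on direct sums was conjectured by Strassen (1973) and disproved by Shitov (2019). The property therefore holds at one end of the Schatten scale and fails at the other. The regularizers used in practice lie in between.

This paper settles the question on the whole scale. The results are as follows.

- We prove that decomposability with $k$ orthogonal modes holds exactly when $p\ge2/k$, in every order $d\ge 3$ (Theorem 1). For $(k,d)\ne(3,3)$, we give the optimal inequality that replaces it below the threshold, with explicit extremal tensors (Theorem 2).
- We show that the penalty can stay below $15$ as $p\to0$ on tensors of arbitrarily large rank (Theorem 3).
- We prove that LRTC and TRPCA with ENR separate over unrelated blocks of data exactly in the decomposable range (Theorem 4).

All proofs are in the appendices.

## 2 Decomposability of Euclidean Norm Regularization

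All tensors are real, $\circ$ denotes the outer product, and $0<p\le1$.

**Definition 1.** The *cost* of a finite decomposition $\mathcal X=\sum_t\mathcal R_t$ into rank-one tensors is $\sum_t\|\mathcal R_t\|_F^p$. The infimum of the cost is denoted by $F_p(\mathcal X)=\|\mathcal X\|_{S_p}^p$.

With the number of components left free, Theorem 1 of Fan et al. (2023) states that
$$
F_p(\mathcal X)=\inf\Big\{\frac1d\sum_t\sum_{j=1}^d\|x_t^{(j)}\|^q:\ \mathcal X=\sum_t x_t^{(1)}\circ\cdots\circ x_t^{(d)}\Big\},\qquad q=pd. \tag{1}
$$

**Definition 2.** Two tensors of the same size are *$k$-orthogonal* if there are $k$ modes in each of which all fibers of the first are orthogonal to all fibers of the second. We call $F_p$ *$k$-decomposable in order $d$* if
$$F_p(\mathcal X+\mathcal Y)=F_p(\mathcal X)+F_p(\mathcal Y)$$
for all $k$-orthogonal tensors of order $d$, of any size.

The case $k=d$ is additivity on direct sums $\mathcal X\oplus\mathcal Y$. For $k=d=2$ it holds for every $p$. Our main result describes all higher orders.

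**Theorem 1 (Threshold).** *Let $d\ge3$, $2\le k\le d$ and $0<p\le1$. Then $F_p$ is $k$-decomposable in order $d$ if and only if $p\ge2/k$. In particular, the regularizer (1) is additive on direct sums if and only if $q\ge2$.*

Taking $k=2$ shows that the theorem of Guan et al. (2025) extends to no $p<1$. Table 1 applies Theorem 1 to the third-order regularizers tabulated by Fan et al. (2023).

*Table 1: Decomposability in order three.*

| $p$ | Exponents on the factor norms | Two orthogonal modes | Direct sums |
|---|---|---|---|
| $1$ | $3,3,3$ | yes | yes |
| $2/3$ | $2,2,2$ | no | yes |
| $1/2,\ 3/7,\ 2/5$ | asymmetric | no | no |
| $1/3$ | $1,1,1$ | no | no |

The next theorem measures the failure.

**Theorem 2 (Worst case below the threshold).** *Let $d\ge3$, $2\le k\le d$ and $0<p<2/k$.*

*(a) All $k$-orthogonal tensors satisfy*
$$\|\mathcal X+\mathcal Y\|_{S_p}^{2/k}\ge\|\mathcal X\|_{S_p}^{2/k}+\|\mathcal Y\|_{S_p}^{2/k}.$$

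*(b) Suppose $(k,d)\neq(3,3)$. For each $n$ there are explicit $k$-orthogonal zero-one tensors $\mathcal X_n,\mathcal Y_n$ with a common value $F_p(\mathcal X_n)=F_p(\mathcal Y_n)=N$ such that, for all $s,t\ge0$,*
$$
0\le \frac{F_p(s\mathcal X_n+t\mathcal Y_n)}{N}-\big(s^{2/k}+t^{2/k}\big)^{kp/2}\le 2^k\max(s,t)^p\,n^{p-1}. \tag{2}
$$

In the cases covered by (b), inequality (a) is therefore optimal for every ratio of the two quasi-norms. Its exponent stays at $2/k$ however small $p$ becomes. Moreover, $((1+t^{2/k})^{kp/2}-1)/t^p\to0$ as $t\to0$. Hence the weak decomposability inequality
$$F_p(\mathcal X+\mathcal Y)\ge F_p(\mathcal X)+cF_p(\mathcal Y)$$
fails in these cases for every constant $c>0$.

The mechanism is easiest to see when $k=2$ and $d=3$. Let $e_i,e_i'$ be jointly orthonormal, and let $z_{ij}$ be orthonormal, for $i,j\in[n]$. Consider
$$\sum_{i,j}(e_i+e_j')\circ(e_j+e_i')\circ z_{ij}.$$
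This decomposition costs $2^pn^2$. It produces both $\sum e_i\circ e_j\circ z_{ij}$ and $\sum e_j'\circ e_i'\circ z_{ij}$, each of which has penalty $n^2$. The unwanted products collapse into only $2n$ rank-one terms, which are cheap to subtract.

One might expect the failure for small $p$ to follow from Shitov's theorem by passing to the limit. However, that limit need not be the rank. Recall that the border rank of $\mathcal X$ is the least $r$ such that $\mathcal X$ is a limit of tensors of rank at most $r$.

**Theorem 3 (Small $p$).** *Every tensor satisfies*
$$\operatorname{border\ rank}(\mathcal X)\le\liminf_{p\to0}F_p(\mathcal X)\le\limsup_{p\to0}F_p(\mathcal X)\le\operatorname{rank}(\mathcal X).$$
*For every $d$, the tensor $\mathcal W_d=\sum_{j=1}^d e_1^{\circ(j-1)}\circ e_2\circ e_1^{\circ(d-j)}$ satisfies $\limsup_{p\to0}F_p(\mathcal W_d)<15$.*

The rank of $\mathcal W_d$ is $d$ (Chen et al., 2010), so the last inequality in the display can lose an unbounded factor as the order grows.

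**Comparison with previous work.** The sufficiency of $p\ge2/k$ is a short application of the AM–GM inequality, and its case $p=1$ is due to Guan et al. (2025). The substance of Theorem 1 is necessity at every $p<2/k$.

Earlier failures of additivity concern rank (Shitov, 2019; see also Borovik et al., 2025) and border rank (Schönhage, 1981; Christandl et al., 2021). They count terms without controlling their norms. Near $p=2/k$, Theorem 2(a) allows only a small relative saving, so the norms must be controlled with asymptotically exact constants.

Our upper bounds use the aggregation technique of Winograd (1968) and Pan (1980). For $k=d=3$, we follow Shitov's plan of working modulo a space of slices and then removing that space by cloning and by adjoining slices. The new ingredients are a sharp lower bound for Gaussian tensors and versions of cloning and substitution that preserve the Schatten-$p$ cost.

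## 3 Low-Rank Tensor Completion and Tensor Robust PCA with ENR

After balancing the factors as in (1), and leaving the number of components free, both estimators of Fan et al. (2023) take the form
$$
\underset{\mathcal R_t\text{ of rank one}}{\text{minimize}}\quad L\Big(\mathcal D-\sum_t\mathcal R_t\Big)+\lambda\sum_t\|\mathcal R_t\|_F^p,\qquad\lambda>0. \tag{3}
$$
For LRTC, $L(\mathcal Z)=\frac12\|\mathcal P_\Omega(\mathcal Z)\|_F^2$, where $\Omega$ is the set of observed entries. For TRPCA, $L(\mathcal Z)=\min_{\mathcal E}\{\frac12\|\mathcal Z-\mathcal E\|_F^2+\lambda_e\|\mathcal E\|_1\}$ with fixed $\lambda_e>0$.

Split the indices of each of the first $k$ modes into two groups. For $i=1,2$, *block $i$* consists of the entries whose first $k$ indices all lie in group $i$. Suppose that $\mathcal D=\mathcal D_1+\mathcal D_2$, with $\mathcal D_i$ supported on block $i$. Let $v$ be the optimal value of (3), and let $v_i$ be the optimal value of the same problem posed on block $i$ alone.

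**Theorem 4 (Separation of blocks).** *Let $d\ge3$ and $2\le k\le d$.*

*(a) If $p\ge2/k$, then $v=v_1+v_2$, and the two blocks of every optimal estimate are optimal for the separate problems. If $p>2/k$, each component $\mathcal R_t$ of every solution is supported on a single block.*

*(b) If $p<2/k$, then for both LRTC and TRPCA there are fully observed data and a value of $\lambda$ for which $v<v_1+v_2$. Every solution then has a component that is not supported on a single block.*

*(c) Suppose $p<2/k$ and $(k,d)\ne(3,3)$. Fix $\lambda,\eta>0$ and any $\mu>0$ with $2\mu^{2-p}\le\lambda$. Consider fully observed LRTC with $\mathcal D_1=\Lambda\mathcal X_n$ and $\mathcal D_2=\mu\mathcal Y_n$. On block 2 alone, the only optimal estimate is zero. Yet for suitable $\Lambda$ and $n$, every optimal joint estimate reproduces $\mathcal D_2$ on block 2 with relative Frobenius error at most $\eta$.*

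In (c), $\mu$ can be arbitrarily small compared with $\lambda$. A strong signal can thus switch off the shrinkage of a weak, unrelated block. By (a), this cannot happen for $p\ge2/k$.

## 4 Conclusion

The tensor Schatten-$p$ penalty is decomposable over $k$ orthogonal modes exactly when $p\ge2/k$. This is compatible with the generalization bounds of Fan et al. (2023), but it identifies what is lost by going below the squared Frobenius penalty. Unrelated blocks can interact, and recovery proofs can no longer assume decomposability. For third-order direct sums we determine the threshold but not the largest possible loss below it. Our counterexamples in that case are probabilistic and very large.

## A Proof of the theorems

We write $F=F_p$ and use the following facts.

**(P1)** $F$ is subadditive, and $F(\mathcal X)\le\sum_\omega|\mathcal X_\omega|^p$, where the sum is over the entries. Hence $F$ is continuous.

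**(P2)** Applying a linear contraction in any mode does not increase $F$. Hence isometric embeddings, including padding by zeros, preserve $F$.

**(P3)** For matrices and $0<\theta\le1$, the function $A\mapsto\sum_i\sigma_i(A)^\theta$ is subadditive (McCarthy, 1967). Hence $F(\mathcal X)\ge\sum_i\sigma_i(A)^p$ for every matrix unfolding $A$ of $\mathcal X$.

**(P4)** The infima in Definition 1 and in (3) are attained. Indeed, the cost is concave along any linear dependence among the terms until one term vanishes. So it suffices to consider linearly independent terms, and compactness applies.

### A.1 Proof of Theorem 2

Let $P_1,\dots,P_k$ be orthogonal projections on the first $k$ modes. For a tensor $\mathcal Z$, let $\mathcal Z'$ be the result of applying all the $P_j$, and let $\mathcal Z''$ be the result of applying all the $I-P_j$. The following lemma is proved in Appendix B.1.

**Lemma 1.** *With $\kappa=\max(p,2/k)$,*
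$$\|\mathcal Z\|_{S_p}^\kappa\ge\|\mathcal Z'\|_{S_p}^\kappa+\|\mathcal Z''\|_{S_p}^\kappa.$$
*If $p>2/k$ and a decomposition of $\mathcal Z$ has cost $F(\mathcal Z')+F(\mathcal Z'')$, then each of its terms satisfies $\mathcal R=\mathcal R'$ or $\mathcal R=\mathcal R''$.*

Part (a) follows by taking $\mathcal Z=\mathcal X+\mathcal Y$ and projecting onto the fiber spans of $\mathcal X$ in the $k$ orthogonal modes.

For (b), we choose a finite set $E$ and subsets $A_1,\dots,A_d,B_1,\dots,B_d$ of $E$, with $A_j=B_j$ for $j>k$, that satisfy two conditions.

1. There are $S,T\subset[d]$ such that each of the unions $\bigcup_{j\in S}A_j$, $\bigcup_{j\notin S}A_j$, $\bigcup_{j\in T}B_j$ and $\bigcup_{j\notin T}B_j$ equals $E$.
2. For each nonempty proper subset $J$ of $[k]$, some $e\in E$ belongs to at most one of the $d$ sets $A_j$ ($j\notin J$) and $B_j$ ($j\in J$).

*Choice for $k<d$.* Let $E=[k]^2$. For $j\le k$, put $A_j=\{j\}\times[k]$ and $B_j=[k]\times\{j\}$. Put $A_{k+1}=B_{k+1}=E$, and let any remaining sets be empty. Condition 1 holds with $S=T=\{k+1\}$. For condition 2, take $e=(u,u')$ with $u\in J$ and $u'\notin J$. Among the selected sets, it belongs only to $A_{k+1}$.

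*Choice for $k=d\ge4$.* Let $S=\{1,2\}$, $T=\{1,3\}$ and $E=S\times S^c\times T\times T^c$. Put $(u,v,u',v')$ in $A_j$ when $j\in\{u,v\}$, and in $B_j$ when $j\in\{u',v'\}$. Condition 1 is immediate.

The element $(u,v,u',v')$ belongs to $|\{u,v\}\setminus J|+|\{u',v'\}\cap J|$ selected sets. The minimum of this quantity over $E$ is the number of true statements among
$$S\subset J^c,\qquad S^c\subset J^c,\qquad T\subset J,\qquad T^c\subset J.$$
The first two cannot both hold because $J$ is nonempty. The last two cannot both hold because $J$ is proper. One from each pair cannot hold because each of $S,S^c$ meets each of $T,T^c$. This proves condition 2.

*The tensors.* Let $\tau$ range over $[n]^E$, and put $N=n^{|E|}$. Let $a_\tau^j$ and $b_\tau^j$ be the standard basis vectors indexed by the restrictions of $\tau$ to $A_j$ and $B_j$. For $j\le k$, place these two families on disjoint coordinates. For $j>k$, identify them. Define
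$$\mathcal X_n=\sum_\tau a_\tau^1\circ\cdots\circ a_\tau^d,\qquad \mathcal Y_n=\sum_\tau b_\tau^1\circ\cdots\circ b_\tau^d.$$
By condition 1, each tensor has an unfolding with exactly $N$ nonzero singular values, all equal to one. Thus $F(\mathcal X_n)=F(\mathcal Y_n)=N$ by (P3). The lower bound in (2) now follows from (a).

For the upper bound, let $\mathcal M_J$ be the sum over $\tau$ of the product that uses $b_\tau^j$ for $j\in J$ and $a_\tau^j$ otherwise. Put $w_\tau^j=s^{1/k}a_\tau^j+t^{1/k}b_\tau^j$ for $j\le k$, and $w_\tau^j=a_\tau^j$ for $j>k$. Expanding gives
$$
s\mathcal X_n+t\mathcal Y_n=\sum_\tau w_\tau^1\circ\cdots\circ w_\tau^d-\sum_{\emptyset\ne J\subsetneq[k]}s^{1-|J|/k}\,t^{|J|/k}\mathcal M_J.
$$
Each term of the first sum has norm $(s^{2/k}+t^{2/k})^{k/2}$.

In $\mathcal M_J$, sum first over the coordinate $\tau_e$ supplied by condition 2. At most one factor depends on this coordinate, so the result has rank one and norm at most $n$. Therefore $F(\mathcal M_J)\le(N/n)n^p$. Subadditivity proves (2). ∎

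### A.2 Proof of Theorem 1

For $p\ge2/k$, Lemma 1 and (P1) give decomposability. For $p<2/k$ and $(k,d)\neq(3,3)$, take $s=t=1$ and $n$ large in (2), and note that $2^{kp/2}<2$. It remains to treat $k=d=3$ and $0<p<2/3$.

We view a third-order tensor as a list of matrix slices indexed by its third mode. For a linear space $U$ of matrices, write $\mathcal Z\equiv\mathcal X\pmod U$ if every slice of $\mathcal Z-\mathcal X$ lies in $U$. Define
$$F_U(\mathcal X)=\inf\{F(\mathcal Z):\mathcal Z\equiv\mathcal X\!\!\pmod U\}.$$
Two pairs $(\mathcal X_1,U_1)$ and $(\mathcal X_2,U_2)$ *interfere* if
$$
F_{U_1\oplus U_2}(\mathcal X_1\oplus\mathcal X_2)<F_{U_1}(\mathcal X_1)+F_{U_2}(\mathcal X_2), \tag{4}
$$
where $U_1\oplus U_2$ is the space of block diagonal matrices with blocks in $U_1$ and $U_2$. We need interfering pairs with $U_1=U_2=\{0\}$.

Call a matrix space *peelable* if it has a basis $E_1,\dots,E_r$ of rank-one matrices of unit Frobenius norm, together with *certificates* $Y_1,\dots,Y_r$ such that
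$$
\|Y_l\|_{op}\le1,\qquad\langle Y_l,E_l\rangle=1,\qquad\langle Y_l,E_i\rangle=0\quad(i<l). \tag{5}
$$
These conditions imply linear independence. The zero space is peelable. The next three lemmas hold for $0<p<1$ and are proved in Appendix B.

**Lemma 2 (Gaussian lower bound).** *Fix $\eta>0$ and let $n=\lceil m^{3/2}\rceil$. Let $\mathcal G\in\mathbb R^{m\times m\times n}$ have independent $\mathcal N(0,1/n)$ entries. For a fixed matrix space $U$ of dimension at most $n$,*
$$\mathbb P\big(F_U(\mathcal G)\ge(1-\eta)m^2\big)\to1\qquad(m\to\infty),$$
*at a rate independent of $U$.*

**Lemma 3 (Cloning).** *Suppose $(\mathcal X,U)$ interferes with $(\mathcal X_2,U_2)$, and $U$ has a peelable subspace of codimension $c\ge1$. Then some $(\tilde{\mathcal X},\tilde U)$ interferes with $(\mathcal X_2,U_2)$, where $\tilde U$ has a peelable subspace of codimension at most $c-1$.*

**Lemma 4 (Substitution).** *Suppose $(\mathcal X,U)$ interferes with $(\mathcal X_2,U_2)$, and $U\neq\{0\}$ is peelable. Then some $(\tilde{\mathcal X},V)$ interferes with $(\mathcal X_2,U_2)$, where $V$ is peelable and $\dim V=\dim U-1$.*

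We first construct interfering pairs. Let $g_{ij},h_{ij}$, for $i,j\in[m]$, be independent $\mathcal N(0,I_n/n)$ vectors, with $n$ as in Lemma 2. Set
$$\mathcal X_1=\sum_{i,j}e_i\circ e_j\circ g_{ij},\qquad\mathcal X_2=\sum_{i,j}e_j'\circ e_i'\circ h_{ij},$$
where primes denote a second set of coordinates. Let $U_1$ be the span of the slices of $\sum e_i\circ e_j\circ h_{ij}$. Let $U_2$ be the span of the slices of $\sum e_j'\circ e_i'\circ g_{ij}$.

Each $U_i$ is independent of $\mathcal X_i$ and has dimension at most $n$. By Lemma 2, with probability tending to one, the right side of (4) is at least $2(1-\eta)m^2$.

Put $z_{ij}=(g_{ij},h_{ij})\in\mathbb R^{2n}$. Modulo $U_1\oplus U_2$, we have
$$
\mathcal X_1\oplus\mathcal X_2\equiv\sum_{i,j}(e_i+e_j')\circ(e_j+e_i')\circ z_{ij}
-\sum_ie_i\circ e_i'\circ\sum_jz_{ij}-\sum_je_j'\circ e_j\circ\sum_iz_{ij}.
$$
With probability tending to one, $\sum\|z_{ij}\|^2\le2(1+\eta)m^2$. By concavity, the first sum then costs at most $2^{3p/2}(1+\eta)^{p/2}m^2$. By Cauchy–Schwarz and concavity, each of the other two sums costs at most
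$$m\Big(\sum_{i,j}\|z_{ij}\|^2\Big)^{p/2}=O(m^{1+p})=o(m^2).$$
Since $2^{3p/2}<2$, inequality (4) holds for small $\eta$, large $m$ and some realization. Fix that realization.

Starting from the peelable subspace $\{0\}$, apply Lemma 3 finitely many times to make the first space peelable. Then apply Lemma 4 until that space is zero. The second pair is unchanged throughout. Interference is symmetric, so we can repeat the procedure on the second pair. This gives (4) with both spaces zero. ∎

### A.3 Proof of Theorem 3

The cost of a fixed rank decomposition tends to the rank, which gives the upper bound.

Let $\ell=\liminf_{p\to0}F_p(\mathcal X)$, and choose decompositions of cost $\ell+o(1)$ along a sequence $p\to0$. Fix $0<\delta<1$. The terms with $\|\mathcal R\|_F^p<\delta$ have total norm at most $\delta^{1/p-1}(\ell+o(1))$, which tends to zero. There are at most $(\ell+o(1))/\delta$ other terms. Hence the border rank is at most $\ell/\delta$, and we let $\delta\to1$.

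For $\mathcal W_d$ we use interpolation, as in Bini (1980) and Beylkin & Mohlenkamp (2002), with nodes that depend on $p$. Let $f(z)=(e_1+ze_2)^{\circ d}$. Then $(f(z)-f(-z))/(2z)$ is a polynomial in $z^2$ of degree less than $d$, with constant term $\mathcal W_d$. Put $\theta_j=j/(j+1)$ and $z_j=\theta_j^{1/p}$. Lagrange interpolation gives the exact decomposition
$$\mathcal W_d=\sum_{j=1}^d\Big(\prod_{i\ne j}\frac{z_i^2}{z_i^2-z_j^2}\Big)\frac{f(z_j)-f(-z_j)}{2z_j}.$$
As $p\to0$, we have $\|f(\pm z_j)\|_F\to1$, and $z_i/z_j\to0$ for $i<j$. So the cost of each of the two terms with index $j$ tends to
$$\frac1{\theta_j}\prod_{i<j}\Big(\frac{\theta_i}{\theta_j}\Big)^2=\frac{(1+1/j)^{2j}}{j(j+1)}\le\frac{\exp(2)}{j(j+1)}.$$
Summing gives $\limsup_{p\to0}F_p(\mathcal W_d)\le2\exp(2)<15$. ∎

### A.4 Proof of Theorem 4

(a) Both losses are sums of nonnegative functions of single entries, each vanishing at zero. Joining solutions of the separate problems therefore gives $v\le v_1+v_2$.

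Conversely, take any decomposition, with sum $\mathcal Z$ and blocks $\mathcal Z',\mathcal Z''$. Its loss is at least the sum of the two block losses. By Lemma 1, its cost is at least $F(\mathcal Z')+F(\mathcal Z'')$. Thus $v\ge v_1+v_2$. At a solution all these inequalities are equalities. So both blocks are optimal, and the last claim follows from the equality case of Lemma 1.

(b) The counterexamples in Appendices A.1 and A.2 are supported on coordinate blocks. Take them as $\mathcal D_1,\mathcal D_2$. Since $v\le\lambda F(\mathcal D)$, the optimal estimates tend to $\mathcal D$ as $\lambda\to0$. Continuity of $F$ then gives $v/\lambda\to F(\mathcal D)$. Likewise $v_i/\lambda\to F(\mathcal D_i)$, so $v<v_1+v_2$ for small $\lambda$. A decomposition whose terms are each supported on one block has objective at least $v_1+v_2$, and hence is not optimal.

(c) Mirsky's (1960) inequality states that $\|A-B\|_F^2\ge\sum_i(\sigma_i(A)-\sigma_i(B))^2$. Apply it and (P3) to the unfolding of $\mathcal Y_n$ used in Appendix A.1. If an estimate on block 2 has singular values $\sigma_i$ in this unfolding, its objective exceeds that of zero by at least
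$$\sum_{i\le N}\big(\sigma_i^2/2-\mu\sigma_i+\lambda\sigma_i^p\big).$$
Each summand with $\sigma_i>0$ is positive. This is clear if $\sigma_i>2\mu$, and otherwise it follows from $\lambda\sigma_i^{p-1}\ge\lambda(2\mu)^{p-1}\ge\mu$. So zero is the only optimal estimate.

For the joint problem, let $h=\min_{s\ge0}\{\frac12(\Lambda-s)^2+\lambda s^p\}$, attained at $s_*$. Then $s_*\ge\Lambda-\sqrt{2\lambda\Lambda^p}$, so $s_*\to\infty$ with $\Lambda$. By (P2) and the same two inequalities applied to $\mathcal X_n$, every estimate $\mathcal Z$ has objective at least $Nh+\frac12\|\mathcal D_2-\mathcal Z''\|_F^2$.

Compare an optimal $\mathcal Z$ with $s_*\mathcal X_n+\mu\mathcal Y_n$, using (2) and $\|\mathcal D_2\|_F^2=\mu^2N$. This gives
$$
\frac{\|\mathcal D_2-\mathcal Z''\|_F^2}{\|\mathcal D_2\|_F^2}\le\frac{2\lambda}{\mu^2}\Big[\big(s_*^{2/k}+\mu^{2/k}\big)^{kp/2}-s_*^p+2^k\max(s_*,\mu)^pn^{p-1}\Big].
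$$
Because $kp/2<1$, the difference of the first two terms tends to zero as $\Lambda\to\infty$. Choose $\Lambda$ large, and then $n$ large. ∎

## B Proof of the lemmas

### B.1 Proof of Lemma 1

Let $\mathcal R=x_1\circ\cdots\circ x_d\neq0$, and put $c_j=\|P_jx_j\|^2/\|x_j\|^2$. By AM–GM,
$$
\frac{\|\mathcal R'\|_F^{2/k}+\|\mathcal R''\|_F^{2/k}}{\|\mathcal R\|_F^{2/k}}=\prod_{j\le k}c_j^{1/k}+\prod_{j\le k}(1-c_j)^{1/k}\le1. \tag{6}
$$
Hence $\|\mathcal R'\|_F^\kappa+\|\mathcal R''\|_F^\kappa\le\|\mathcal R\|_F^\kappa$. For any decomposition $\mathcal Z=\sum_t\mathcal R_t$, the triangle inequality in $\ell_{\kappa/p}$ gives
$$
\sum_t\|\mathcal R_t\|_F^p\ge\sum_t\big\|(\|\mathcal R_t'\|_F^p,\|\mathcal R_t''\|_F^p)\big\|_{\kappa/p}\ge\big\|(F(\mathcal Z'),F(\mathcal Z''))\big\|_{\kappa/p}.
$$
This proves the inequality.

In the stated equality case, every term satisfies $\|\mathcal R'\|_F^p+\|\mathcal R''\|_F^p=\|\mathcal R\|_F^p$. Since $p>2/k$, this is compatible with (6) only if one of the two projections has the full norm. That projection then equals $\mathcal R$. ∎

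### B.2 Proof of Lemma 2

Put $N=m^2$ and $\theta=p/(2-p)$. Choose $\varepsilon>0$ with $3\varepsilon+\varepsilon^\theta<\eta/2$. Unfold $\mathcal G$ as an $N\times n$ matrix $G$, and let $P$ be the orthogonal projection of $\mathbb R^N$ onto $U^\perp$.

If $F_U(\mathcal G)<(1-\eta)N$, then
$$PG=\sum_ts_tPw_tc_t^\top,\qquad\sum_ts_t^p<(1-\eta)N,$$
where $s_t>0$, $w_t=\operatorname{vec}(x_ty_t^\top)$, and $x_t,y_t,c_t$ are unit vectors. We show that, with probability tending to one, no such representation exists.

*Step 1: discretization.* Fix a small $\delta>0$. At most $\delta^{-p}N$ weights are at least $\delta$. The other weights have sum $\tau\le\delta^{1-p}N$.

Following Maurey's empirical method, sample $N$ of these small terms independently, with probabilities $s_t/\tau$, and give each sample the weight $\tau/N$. (Skip this if $\tau=0$.) The expected squared Frobenius error is at most $\tau^2/N\le\delta^{2-2p}N$, so some sample achieves this bound. The new terms cost at most $\delta^{p(1-p)}N$.

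There are now at most $(1+\delta^{-p})N$ terms, of total weight at most $N^{1/p}$. Round each $x_t,y_t$ to a fixed $N^{-2/p}$-net of the unit sphere of size at most $(3N^{2/p})^m$. Round each weight down to a multiple of $N^{-2}$. This adds $o(1)$ to the Frobenius error. For $\delta$ small in terms of $p$ and $\varepsilon$, and $m$ large, we obtain
$$
PG=\sum_ts_tPw_tc_t^\top+R,\qquad\sum_ts_t^p\le(1-\eta+\varepsilon)N,\qquad\|R\|_F^2\le\varepsilon^2N, \tag{7}
$$
with $R=PR$. The list $(s_t,w_t)_t$ belongs to a deterministic family of size $\exp(O(Nm\log m))$. The vectors $c_t$ are not discretized.

*Step 2: concentration.* For each list in this family, define the operator
$$\Sigma=\varepsilon I+\sum_ts_t^{2-p}(Pw_t)(Pw_t)^\top\quad\text{on }U^\perp.$$
Let $\lambda_1,\dots,\lambda_{N'}\ge\varepsilon$ be its eigenvalues, where $N-n\le N'\le N$. For a fixed list,
$$\|\Sigma^{-1/2}PG\|_F^2=\sum_{i\le N'}\sum_{l\le n}\frac{\xi_{il}^2}{n\lambda_i}$$
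with independent standard normal $\xi_{il}$.

For nonnegative coefficients $a_i$, Lemma 1 of Laurent & Massart (2000) gives
$$\mathbb P\Big(\sum_i a_i(\xi_i^2-1)\le-2\|a\|_2\sqrt x\Big)\le e^{-x}.$$
Here $\|a\|_2^2\le N/(n\varepsilon^2)$. Taking $x=\varepsilon^4Nn/4$ shows that
$$
\sum_i\lambda_i^{-1}\le\|\Sigma^{-1/2}PG\|_F^2+\varepsilon N \tag{8}
$$
fails with probability at most $\exp(-\varepsilon^4Nn/4)$. Since $n/(m\log m)\to\infty$, inequality (8) holds for all lists at once with probability tending to one.

*Step 3: contradiction.* Write (7) as $PG=AB$, with $A$ mapping into $U^\perp$. The columns of $A$ are the vectors $s_t^{1-p/2}Pw_t$, followed by the columns of $\sqrt\varepsilon P$. The rows of $B$ are the vectors $s_t^{p/2}c_t^\top$, followed by the rows of $R/\sqrt\varepsilon$.

Then $AA^\top=\Sigma$ on $U^\perp$, so $\|\Sigma^{-1/2}PG\|_F^2\le\|B\|_F^2\le\sum_ts_t^p+\varepsilon N$. By (8) and (P3), respectively,
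$$\sum_i\lambda_i^{-1}\le\sum_ts_t^p+2\varepsilon N,\qquad\sum_i\lambda_i^\theta\le\sum_ts_t^p+\varepsilon^\theta N.$$
Weighted AM–GM gives $\frac p2\lambda^{-1}+(1-\frac p2)\lambda^\theta\ge1$ for all $\lambda>0$. Summing over the eigenvalues yields
$$N-n\le N'\le(1-\eta+3\varepsilon+\varepsilon^\theta)N<(1-\eta/2)N.$$
This is false for large $m$, because $n=o(N)$. None of the estimates depends on $U$. ∎

### B.3 Proof of Lemma 3

Let $V\subset U$ be the given peelable subspace, and choose $S\in U\setminus V$. Pad all matrices and slices with one zero row, called the *extra row*. Let $f$ be its coordinate vector.

*Step 1: a peelable space $H$ whose members with zero extra row are exactly the multiples of $S$.* If $S$ has rank one, take $H=\mathbb RS$. Otherwise let $S=\sum_{l=1}^rs_lu_lv_l^\top$ be a compact singular value decomposition, with $r\ge2$, and put $v=\sum_lv_l$. For a small $\beta>0$, let $H$ be spanned by
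$$E_l=(s_lu_l+\beta f)v_l^\top\quad(l\le r),\qquad E_{r+1}=fv^\top.$$
A combination $\sum_l\alpha_lE_l$ has zero extra row exactly when $\beta\alpha_l+\alpha_{r+1}=0$ for all $l\le r$. These combinations are exactly the multiples of $S$.

The matrices $E_1,\dots,E_r$ are mutually orthogonal, so after normalization they are their own certificates. For the last one, put
$$Z=\sum_{l=1}^r\Big(\frac{u_l}{s_l}-\frac{u_{l+1}}{s_{l+1}}\Big)v_l^\top,\qquad Y=fv^\top-\beta Z,$$
with indices in $Z$ taken modulo $r$. Then $\langle Y,E_l\rangle=\beta-\beta=0$ for $l\le r$. Also $Zv=0$ and $f^\top Z=0$, so $\|Y\|_{op}=\|v\|$ once $\beta$ is small. Thus $Y/\|v\|$ is a certificate for $E_{r+1}/\|v\|$, and $H$ is peelable. Since $S\notin V$, we have $V\cap H=\{0\}$.

*Step 2: the clone.* Let $J$ be the $K\times K$ all-ones matrix, and work with matrices divided into $K\times K$ blocks. Obtain $\tilde{\mathcal X}$ by replacing each slice $X$ of $\mathcal X$ with $K^{-1}J\otimes X$. Let $\tilde V$ be the sum of three spaces:

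1. the space $J\otimes V$;
2. the span of the matrix units that lie in off-diagonal blocks and not in an extra row;
3. the block diagonal matrices with all diagonal blocks in $H$.

Set $\tilde U=\tilde V+J\otimes U$. Since $J\otimes S\in\tilde V$, the codimension of $\tilde V$ in $\tilde U$ is at most $c-1$.

The maps $x\mapsto K^{-1/2}(x,\dots,x)$ in the first two modes are isometries. They send $\mathcal X$ to $\tilde{\mathcal X}$ and $U$ into $\tilde U$. Therefore
$$
F_{\tilde U\oplus U_2}(\tilde{\mathcal X}\oplus\mathcal X_2)\le F_{U\oplus U_2}(\mathcal X\oplus\mathcal X_2). \tag{9}
$$

*Step 3: $\tilde V$ is peelable for large $K$.* List generators of the three spaces in the order above. For the first space, apply $K^{-1}J\otimes(\cdot)$ to the basis and certificates of $V$. For the third, use the ordered basis of $H$ in each diagonal block in turn.

A generator of the second or third space lies in a single block $(i,j)$. It has a certificate $Y$ within that block: the matrix unit itself, or its certificate for $H$. This $Y$ is orthogonal to all earlier generators, except possibly those of $J\otimes V$.

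Since $V\cap H=\{0\}$, there is a matrix $Y'$ orthogonal to $H$ with $\langle Y',M\rangle=\langle Y,M\rangle$ for all $M\in V$. Keep $Y$ in block $(i,j)$, and place $-Y'/(K-2)$ in $K-2$ diagonal blocks whose indices differ from $i$ and $j$. The result is orthogonal to $J\otimes V$. Its inner products with the generators of the other two spaces are unchanged.

The nonzero blocks occupy distinct block rows and block columns. So the operator norm is at most $\max(1,\|Y'\|_{op}/(K-2))$. Only finitely many $Y'$ are needed, independently of $K$. Hence (5) holds for large $K$.

*Step 4: the penalty is almost preserved.* Let $\mathcal Z\equiv\tilde{\mathcal X}\pmod{\tilde U}$. Let $\mathcal Z_i$ be $K$ times the tensor formed by the $i$-th diagonal blocks of the slices of $\mathcal Z$. Let $N_i$ be the matrix formed by the extra rows of the slices of $\mathcal Z_i$.

For unit vectors $x,y$ with blocks $x_i,y_i$, concavity and Cauchy–Schwarz give
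$$\frac1K\sum_i(K\|x_i\|\|y_i\|)^p\le\Big(\sum_i\|x_i\|\|y_i\|\Big)^p\le1.$$
Applying this to each term of a decomposition of $\mathcal Z$ yields
$$
\frac1K\sum_iF(\mathcal Z_i)\le F(\mathcal Z). \tag{10}
$$

The $i$-th extra row of $\mathcal Z$ vanishes outside block column $i$. So, in the mode-one unfolding, the $K$ extra rows are orthogonal and have norms $\|N_i\|_F/K$. By (P2) and (P3),
$$
\frac1K\sum_i\|N_i\|_F^p\le K^{p-1}F(\mathcal Z). \tag{11}
$$

Finally, $\mathcal Z_i\equiv\mathcal X\pmod{U+H}$. On $U+H$, the map that extracts the extra row has kernel $U$, by Step 1. Fix a linear right inverse $\Theta$ of this map on its image, and apply it slice by slice. Then $\mathcal Z_i-\Theta(N_i)\equiv\mathcal X\pmod U$. By (P1),
$$F_U(\mathcal X)\le F(\mathcal Z_i)+C\|N_i\|_F^p,$$
where $C$ does not depend on $K$ or $\mathcal Z$. Averaging over $i$, using (10) and (11), and taking the infimum over $\mathcal Z$ gives
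$$F_U(\mathcal X)\le(1+CK^{p-1})\,F_{\tilde U}(\tilde{\mathcal X}).$$
Since $p<1$, this bound and (9) preserve the strict inequality (4) for large $K$. ∎

### B.4 Proof of Lemma 4

Let $E$ be the last element of a basis of $U$ as in (5), let $Y$ be its certificate, and let $V$ be the span of the other elements. Then $V$ is peelable. Append a new coordinate $e$ to the third mode, and set $\mathcal X_\Lambda=\mathcal X+\Lambda E\circ e$. We prove that, as $\Lambda\to\infty$,
$$
F_{V\oplus U_2}(\mathcal X_\Lambda\oplus\mathcal X_2)\le\Lambda^p+F_{U\oplus U_2}(\mathcal X\oplus\mathcal X_2)+o(1), \tag{12}
$$
$$
F_V(\mathcal X_\Lambda)\ge\Lambda^p+F_U(\mathcal X)-o(1). \tag{13}
$$
Together these show that $(\mathcal X_\Lambda,V)$ interferes with $(\mathcal X_2,U_2)$ for large $\Lambda$.

*Proof of (12).* Since $U=V+\mathbb RE$,
$$F_{U\oplus U_2}(\mathcal X\oplus\mathcal X_2)=\inf_{c\perp e}F_{V\oplus U_2}\big((\mathcal X\oplus\mathcal X_2)-E\circ c\big).$$
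For fixed $c$, adding the rank-one tensor $E\circ(c+\Lambda e)$ to the argument on the right produces $\mathcal X_\Lambda\oplus\mathcal X_2$. This term costs $(\Lambda^2+\|c\|^2)^{p/2}=\Lambda^p+o(1)$. Letting $\Lambda\to\infty$ and then optimizing over $c$ proves (12).

*Proof of (13).* For $\Lambda\ge1$, take a representation
$$\mathcal X_\Lambda\equiv\sum_tM_t\circ(c_t+\gamma_te)\pmod V$$
whose cost is within $1/\Lambda$ of $F_V(\mathcal X_\Lambda)$. Here the $M_t$ are rank-one matrices of unit norm, $c_t\perp e$, and $|\gamma_1|=\max_t|\gamma_t|$. Write the cost as $\Lambda^p+\Delta$. By subadditivity, $\Delta\le C:=F(\mathcal X)+1$.

The new slice gives $\sum_t\gamma_tM_t\in\Lambda E+V$. Pairing with $Y$, we obtain
$$
\Lambda\le\sum_t|\gamma_t|\le|\gamma_1|^{1-p}(\Lambda^p+C). \tag{14}
$$
It follows that
$$|\gamma_1|^p\ge\Lambda^p(1+C\Lambda^{-p})^{-p/(1-p)}\ge\Lambda^p-\frac{pC}{1-p}.$$
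Hence $\sum_{t\ge2}|\gamma_t|^p\le C/(1-p)$, and so $\sum_{t\ge2}|\gamma_t|=O(1)$.

The first inequality in (14) now gives $|\gamma_1|\ge\Lambda-O(1)$. As $p<1$, this implies $|\gamma_1|^p\ge\Lambda^p-o(1)$. Comparing with the total cost yields
$$\sum_{t\ge2}\|c_t\|^p\le\Delta+o(1),\qquad\frac{\|c_1\|^2}{\gamma_1^2}\le\frac{(\Lambda^p+C)^{2/p}}{\gamma_1^2}-1\le o(1).$$

Since $\sum_t\gamma_tM_t\in U$, we can eliminate $M_1$ from the original slices:
$$\mathcal X\equiv\sum_{t\ge2}M_t\circ\Big(c_t-\frac{\gamma_t}{\gamma_1}c_1\Big)\pmod U.$$
Therefore
$$F_U(\mathcal X)\le\sum_{t\ge2}\|c_t\|^p+\Big(\frac{\|c_1\|}{|\gamma_1|}\Big)^p\sum_{t\ge2}|\gamma_t|^p\le\Delta+o(1).$$
Since $\Delta\le F_V(\mathcal X_\Lambda)-\Lambda^p+1/\Lambda$, this proves (13). ∎
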